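\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Lip}{Lip}

\title{\bf The Price of Not Observing the Spread of Infection in a Network:\\ A Sharp Exponent for Almost Every Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers the control of an infection in a homogeneous network of $n$ two-state nodes, with finitely many management options, discount factor $\beta$, and Lipschitz dynamics and cost. The manager observes the infectious process but not the nodes, and applies the optimal strategy of the infinite population. The known bounds on the resulting loss, relative to optimal feedback, are at best of order $n^{-1/2}$. It is shown that for almost every cost, in the sense of an arbitrarily small random perturbation, the loss is $O(n^{-a})$ for all
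\[
a<\alpha=\frac12\min\left\{\frac{\log(1/\beta)}{\log L},\ \frac{\log(b^2/\beta)}{\log(bL)}\right\}.
\]
Here $L\ge1$ bounds the expansion rate of the mean-field dynamics, and $b\ge1$ bounds the branching rate of the infectious process. The exponent exceeds $1/2$ if $\beta L<1$ and exceeds $1$ if $\beta L^2<1$. No margin or non-degeneracy condition is assumed. The exponent is optimal over the networks with given $(\beta,L,b)$: lower bounds arbitrarily close to it hold on open sets of costs, for all strategies that do not observe the nodes. A counterexample also shows that the stability condition originally proposed for this model must be corrected.
\end{abstract}

\section{Introduction}

Diseases and rumors spread through networks that are too large to be monitored node by node. An authority may know how active the source of an infection is without knowing how many people have been affected. It is then natural to act on a forecast computed from an infinite-population model, and to ask how much is lost by doing so.

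Arabneydi and Aghdam~\cite{AA} formulated this question for $n$ homogeneous users exposed to a persistent infectious process. Their main approximation result~\cite[Theorem 3]{AA} states that, under a stability condition, the cost of the infinite-population strategy is within $O(n^{-1/2})$ of the infinite-population optimum. Optimality gaps of the same order are given for more general teams in~\cite{Deep}, and earlier limit theorems appear in~\cite{GG}. Motte and Pham~\cite{MP} dispensed with stability conditions for mean-field Markov decision processes with common noise. On finite spaces their rate is $n^{-1/2}$ raised to a H\"older exponent, which is at most one and depends on the discount factor and a Lipschitz constant. A non-exchangeable extension is given in~\cite{MekP}.

Faster rates are available under additional structure. Smooth uncontrolled populations have a bias of order $1/n$~\cite{GLM}. Smooth continuous-time mean-field control problems converge at rate $1/n$ in the region where the value function is regular~\cite{CJMS}. For finite-horizon restless bandits, fluid policies that observe the population beat $n^{-1/2}$ under a non-degeneracy condition~\cite{ZF}, and may fail to do so without it~\cite{YWY}. In reinforcement learning, fast rates are derived from margin conditions, which postulate that near-ties between actions are rare~\cite{Far,HKU,WBG}.

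This paper determines the exponent of the regret in the model of~\cite{AA} for almost every Lipschitz cost, where the regret is the excess cost over the optimal strategy that observes the $n$ users. Theorem~\ref{thm:main} shows that the strategy of~\cite{AA}, unchanged, attains the exponent $\alpha$ of the abstract for arbitrary Lipschitz dynamics. Whenever $\beta L<1$, this improves on the rate $n^{-1/2}$ by a power of $n$. Theorem~\ref{thm:lower} shows that no strategy that ignores the users can guarantee a larger exponent over the networks with given $(\beta,L,b)$. As a preliminary, Theorem~\ref{thm:all} bounds the quantity studied in~\cite{AA} for every cost, with the rate $1/n$ when the data are smooth and $\beta L^2<1$. That theorem uses standard arguments, and its rates are of the types found in~\cite{MP,GLM}.

The main step is to prove a margin condition for almost every cost. The difficulty is that the states visited by the optimal strategy depend on the cost, and so could follow the ties as the cost varies. Two existing ideas are adapted. The first is to break ties by random perturbation, as in the isolation lemma~\cite{MVV} and its version for finite Markov decision processes~\cite[Lemma 6]{LWCC}. The second comes from piecewise contractions, where the absence of orbits joining discontinuities makes the number of itineraries subexponential~\cite{NPR,Gai}. In the present setting the maps need not contract, and the discontinuities are determined implicitly by a Bellman equation.

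Section~\ref{sec:prob} sets up the model. Section~\ref{sec:theory} contains the upper and lower bounds. Section~\ref{sec:ex} gives three examples, and Section~\ref{sec:conc} concludes.

\section{Problem Formulation}\label{sec:prob}

\subsection{Notational convention}
We write $x_{1:t}=(x_1,\dots,x_t)$ and $x_+=\max(x,0)$. For a function with one argument in $[0,1]$ and the others in finite sets, $\Lip(f)$ is its largest Lipschitz constant in that argument, and $\|f\|_{\Lip}=\|f\|_\infty+\Lip(f)$. A positive number divided by $\log 1$ is $+\infty$. The letter $C$ denotes finite constants that do not depend on $n\ge2$, $t$ or $\delta$.

\subsection{Model}
The model is that of~\cite{AA}. Each of $n$ users is susceptible or infected, and $m_t$ is the infected fraction at time $t\ge1$. The manager selects an option $u_t$ from a finite set $\U$. The infectious process $z_t$ takes values in a finite set $\Z$ and has transition probabilities $P(z'\mid z,u)$. A susceptible user becomes infected with probability $f^0(u_t,m_t,z_t)$, and an infected user recovers with probability $f^1(u_t,m_t,z_t)$. The cost of a step is $c(u_t,m_t,z_t)$.

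\begin{assumption}\label{as:ind}
Initially the users are infected with probability $p_1$, independently of each other and of $z_1$. Given the history up to time $t$, the next states of the users and $z_{t+1}$ are mutually independent.
\end{assumption}

\begin{assumption}\label{as:lip}
The functions $f^0,f^1,c$ are Lipschitz in $m\in[0,1]$, with constants $k^0,k^1,k^c$.
\end{assumption}

The infinite population has state $s_t=(p_t,z_t)$ in $\Ss=[0,1]\times\Z$, where
\begin{equation}\label{eq:phi}
p_{t+1}=\phi(u_t,p_t,z_t),\qquad \phi(u,p,z)=(1-p)f^0(u,p,z)+p\,(1-f^1(u,p,z)).
\end{equation}
A \emph{word} of length $|w|=k\ge0$ is a sequence $w=(z_1,u_1,\dots,z_k,u_k,z_{k+1})$ with $P(z_{j+1}\mid z_j,u_j)>0$ for all $j$. Let $\phi_w=\phi(u_k,\cdot,z_k)\circ\dots\circ\phi(u_1,\cdot,z_1)$. The word applies to the states $s=(p,z_1)$, and sends $s$ to $ws=(\phi_w(p),z_{k+1})$. Fix $A,L,b\ge1$ such that, for all $k$,
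\begin{equation}\label{eq:growth}
\Lip(\phi_w)\le AL^{|w|},\qquad \#\{z_{1:k+1}\text{ occurring in words of length }k\}\le Ab^k .
\end{equation}
This is no restriction, since $L=1+\max(k^0,k^1)$ and $A=b=|\Z|$ always qualify. Smaller values give better bounds.

\subsection{Problem statement}
A strategy $g$ chooses $u_t$ as a function of $(m_{1:t},z_{1:t})$. It is called \emph{blind} if it uses $z_{1:t}$ only. For $\beta\in(0,1)$, let
\[
J_n(g)=\E^g\sum_{t\ge1}\beta^{t-1}c(u_t,m_t,z_t),\qquad J_n^*=\min_gJ_n(g),\qquad R_n(g)=J_n(g)-J_n^* .
\]
For blind $g$, define $J_\infty(g)$ in the same way with $p_t$ in place of $m_t$, and let $J_\infty^*$ be its minimum. The Bellman equation of the infinite population is
\begin{equation}\label{eq:bell}
Q(u,p,z)=c(u,p,z)+\beta\sum_{z'}P(z'\mid z,u)\,V(\phi(u,p,z),z'),\qquad V=\min_uQ(u,\cdot).
\end{equation}
Let $\tilde g(s)$ be any minimizer of $Q(\cdot,s)$. The strategy $u_t=\tilde g(s_t)$, with $p_t$ computed from~\eqref{eq:phi}, is blind and attains $J_\infty^*$. It is the strategy proposed in~\cite{AA}, and is also denoted by $\tilde g$.

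To define ``almost every cost'', fix functions $e_1,e_2,\dots$ on $\U\times\Ss$ such that $\sum_j\|e_j\|_{\Lip}<\infty$ and whose linear span is dense in the continuous functions for the uniform norm. Given a Lipschitz cost $c$, put
\begin{equation}\label{eq:pert}
c_\xi=c+\sum_{j\ge1}\xi_je_j,\qquad \xi\in\Omega=[0,1]^{\mathbb N},
\end{equation}
and let $\mu$ be the product Lebesgue measure on $\Omega$. This is the idea behind prevalence~\cite{HSY}. The results hold for every $c$ and every such family. One example is the \emph{polynomial family}
\[
\sigma\,2^{-i}m^i\,\ind(u=u',z=z'),\qquad i\ge0,\ u'\in\U,\ z'\in\Z,
\]
with $\sigma>0$ arbitrarily small. It preserves the nonnegativity, monotonicity and smoothness of the cost. The manager knows $c_\xi$, and all values and strategies refer to that cost.

\begin{problem}\label{p1}
Bound $|J_n(\tilde g)-J_\infty^*|$ for every cost.
\end{problem}
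\begin{problem}\label{p2}
Find the best exponent of $R_n(g)$ that a blind strategy can guarantee for almost every cost, given $\beta$, $L$ and $b$.
\end{problem}

\section{Theoretical results}\label{sec:theory}

We first compare the two populations when they are driven by the same options. Let $\zeta_1=m_1-p_1$ and $\zeta_{t+1}=m_{t+1}-\phi(u_t,m_t,z_t)$. Given the past, $\zeta_t$ is a centered average of $n$ independent Bernoulli variables. Hence, conditionally on the past,
\begin{equation}\label{eq:noise}
\E\zeta_t=0,\qquad \E\zeta_t^2\le\frac1{4n},\qquad \Pp(|\zeta_t|>x)\le2e^{-2nx^2},
\end{equation}
the last bound being Hoeffding's inequality. Let $\phi_{j,t}$ be the composition of the realized maps $\phi(u_i,\cdot,z_i)$ for $j\le i<t$. Telescoping gives
\begin{equation}\label{eq:tele}
m_t-p_t=\sum_{j=1}^t\big[\phi_{j,t}(m_j)-\phi_{j,t}(m_j-\zeta_j)\big],\qquad
|m_t-p_t|\le\sum_{j=1}^t\Lip(\phi_{j,t})\,|\zeta_j| .
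\end{equation}
Put $\gamma=\log(1/\beta)/\log L$. For $\nu\in\{1,2\}$, let $\rho_\nu(n)=n^{-\nu/2}$ if $\beta L^\nu<1$, and $\rho_\nu(n)=n^{-\gamma/2}(\log n)^{\nu+1}$ otherwise. The following theorem addresses Problem~\ref{p1}.

\begin{theorem}\label{thm:all}
Under Assumptions~\ref{as:ind} and~\ref{as:lip},
\[
|J_n(\tilde g)-J_\infty^*|+|J_n^*-J_\infty^*|\le Ck^c\rho_1(n),
\]
where $C$ does not depend on the cost. If $f^0,f^1,c$ also have Lipschitz derivatives in $m$, then $|J_n(\tilde g)-J_\infty^*|\le C\rho_2(n)$.
\end{theorem}

\begin{proof}
First note that
\begin{equation}\label{eq:sum}
\sum_{t\ge1}\beta^t\min\{1,tL^t/\sqrt n\}^\nu\le C\rho_\nu(n).
\end{equation}
This is immediate if $\beta L^\nu<1$. Otherwise, split the sum at $t=\lceil\log\sqrt n/\log L\rceil$.

Under any strategy, \eqref{eq:noise} and~\eqref{eq:tele} give $\E|m_t-p_t|\le\min\{1,AtL^t/\sqrt n\}$. Replacing $m_t$ by $p_t$ in the total cost therefore changes it by at most $Ck^c\rho_1(n)$. By~\eqref{eq:bell}, the total cost after this replacement is at least $J_\infty^*$, with equality for $\tilde g$. The first claim follows.

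For the second claim, use $\tilde g$ and condition on $z_{1:t}$. The options are then fixed, and~\eqref{eq:noise} remains valid because the strategy is blind. Let $F_j=c(u_t,\phi_{j,t}(\cdot),z_t)$. The chain rule and~\eqref{eq:growth} give
\[
\Lip(F_j')\le C\sum_{i=j}^tL^{t-i}L^{2(i-j)}\le CtL^{2t}.
\]
As in~\eqref{eq:tele}, $c(u_t,m_t,z_t)-c(u_t,p_t,z_t)=\sum_{j\le t}[F_j(m_j)-F_j(m_j-\zeta_j)]$. Expand each term around $m_j-\zeta_j$, which is determined by the past. The linear terms have mean zero, so the expectation of the sum is at most $Ct^2L^{2t}/n$ in absolute value. It is also at most $k^c$. Now apply~\eqref{eq:sum} with $\nu=2$.
\end{proof}

We turn to Problem~\ref{p2}, and assume $|\U|\ge2$, since otherwise the regret is zero. \emph{Lemmas~\ref{lem:regret}--\ref{lem:margin} are stated under Assumptions~\ref{as:ind} and~\ref{as:lip} and the condition $\beta L<1$.} The value $Q(u,p,z)$ is an infimum of costs of blind strategies, under which the law of $(z_t,u_t)$ does not depend on $p$. Thus
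\begin{equation}\label{eq:Qlip}
\Lip(Q)\le \frac{A\Lip(c)}{1-\beta L}.
\end{equation}
Also, $Q$ depends continuously on $c$ in the uniform norm. Define
\[
H(u,s)=Q(u,s)-\min_{u'\ne u}Q(u',s),\qquad \Delta(s)=\min_u|H(u,s)| .
\]
The \emph{gap} $\Delta(s)$ is the difference between the two smallest values of $Q(\cdot,s)$. The state $s$ is a \emph{tie} if $\Delta(s)=0$. The first lemma shows that regret arises only near ties.

\begin{lemma}\label{lem:regret}
Let $D_t=|m_t-p_t|+n^{-1/2}$. There is $C_0\ge1$ such that
\[
R_n(\tilde g)\le C_0\sum_{t\ge1}\beta^{t-1}\,\E^{\tilde g}\big[D_t\,\ind(\Delta(s_t)\le C_0D_t)\big].
\]
\end{lemma}

\begin{proof}
The pair $(m_t,z_t)$ is a finite controlled Markov chain. Let $Q_n$ and $V_n$ solve its Bellman equation, and let $g^*$ be a stationary optimal strategy. Subtracting the two Bellman equations and using~\eqref{eq:noise} and~\eqref{eq:Qlip} gives $\|Q_n-Q\|_\infty\le\beta\|Q_n-Q\|_\infty+C/\sqrt n$ on the finite state space. Therefore
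\begin{equation}\label{eq:Qn}
|Q_n(u,m_t,z_t)-Q(u,s_t)|\le CD_t\quad\text{for all }u.
\end{equation}
Run $\tilde g$, and let $\tau$ be the first time $t$ with $g^*(m_t,z_t)\ne\tilde g(s_t)$. The two strategies generate the same history up to $\tau$. On $\{\tau=t\}$, inequality~\eqref{eq:Qn} implies $\Delta(s_t)\le CD_t$. It also implies that the cost-to-go of $g^*$ is at least $V(s_t)-CD_t$.

Restarting~\eqref{eq:tele} at time $t$ shows that, under $\tilde g$, the conditional mean of $|m_{t+i}-p_{t+i}|$ is at most $A(i+1)L^iD_t$. The cost-to-go of $\tilde g$ is thus at most $V(s_t)+CD_t$. Subtract the two costs-to-go and sum over $t$.
\end{proof}

Next we construct perturbations that move prescribed gaps. Let $\eta_0=(1-\beta)/16$, and fix $\ell$ with $2\beta^\ell\le\eta_0$. Let $\mathcal T(s)$ be the finite set of states $ws$ with $|w|\le\ell$. Consider $q\in\{1,2\}$ pairs $(u^i,s^i)$ with distinct states $s^i$. A \emph{probe} for these pairs is a tuple $(v_1,\dots,v_q)$ of finite rational combinations of the $e_j$ such that $\|v_i\|_\infty\le2$ and
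\[
\big|v_i(u,s)-\ind((u,s)=(u^i,s^i))\big|\le\eta_0\qquad\text{for all }u\in\U,\ s\in\textstyle\bigcup_j\mathcal T(s^j).
\]
Probes always exist, by density, and there are countably many of them in total.

\begin{lemma}\label{lem:iso}
Let $(v_i)$ be a probe for the pairs $(u^i,s^i)$. For a Lipschitz cost $c$ and $\theta\in\mathbb R^q$, let $h(\theta)=(H(u^i,s^i))_{i\le q}$ be computed for the cost $c+\sum_i\theta_iv_i$. There is $\theta^*$ such that $h(\theta^*)=0$ and
\begin{equation}\label{eq:iso}
\|\theta-\theta^*\|_\infty\le\frac{2}{1-\beta}\|h(\theta)\|_\infty\qquad\text{for all }\theta.
\end{equation}
Consequently, for the costs~\eqref{eq:pert},
\begin{equation}\label{eq:small}
\mu\big\{\xi:\ \max_i|H(u^i,s^i)|\le\delta\big\}\le C\delta^q,
\end{equation}
where $C$ depends only on $\beta$ and the probe.
\end{lemma}

\begin{proof}
Consider the restricted problem in which, after the first step, option $u^i$ is forbidden at $s^i$ for each $i$. Let $\hat Q$ and $\hat h(\theta)$ be the corresponding quantities. Start at $s^i$ with option $u$ and follow any restricted strategy. The discounted sum of $v_j$ then differs from $\ind(j=i,\,u=u^i)$ by at most $(\eta_0+2\beta^\ell)/(1-\beta)\le1/8$. Hence, when $\theta'$ is replaced by $\theta$, the value $\hat Q(u,s^i)$ changes by $(\theta_i-\theta_i')\ind(u=u^i)$, up to an error of at most $\frac14\|\theta-\theta'\|_\infty$. It follows that $\theta\mapsto\theta-\hat h(\theta)$ is a contraction with factor $1/2$. Its fixed point $\theta^*$ satisfies $\hat h(\theta^*)=0$ and $\|\theta-\theta^*\|_\infty\le2\|\hat h(\theta)\|_\infty$ for all $\theta$.

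At $\theta^*$ each forbidden option is exactly as good as the best allowed one. So $\hat Q$ solves the unrestricted equation~\eqref{eq:bell}, and $h(\theta^*)=0$.

For general $\theta$, let $\delta=\|h(\theta)\|_\infty$. Use at each $s^i$ the best option other than $u^i$, and an optimal option elsewhere. Each option used is within $\delta$ of minimizing $Q$, so $Q\le\hat Q\le Q+\beta\delta/(1-\beta)$. Thus $\|\hat h(\theta)\|_\infty\le\delta/(1-\beta)$, which proves~\eqref{eq:iso}.

The matrix $(v_i(u^j,s^j))$ is within $\eta_0$ of the identity entrywise. The finitely supported coefficient vectors of the $v_i$ are therefore linearly independent. By~\eqref{eq:iso}, the set in~\eqref{eq:small} meets every $q$-plane parallel to these vectors in a set of diameter $O(\delta)$. Fubini's theorem gives~\eqref{eq:small}.
\end{proof}

Let $E(u,z,v)$ be the Borel set of $p$ such that $v$ is a probe for the single pair $(u,(p,z))$. For fixed $u$ and $z$, these countably many sets cover $[0,1]$.

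\begin{lemma}\label{lem:ties}
For $\mu$-almost every $\xi$, the following hold.
\begin{enumerate}
\item[(a)] At every tie $(p,z)$, $\liminf_{p'\to p}\Delta(p',z)/|p'-p|>0$. In particular, there are finitely many ties.
\item[(b)] If $s=(p,z)$ and $ws$ are both ties, then $ws=s$ and $\phi_w'(p)=1$.
\item[(c)] No state of the form $w(p_1,z)$ is a tie.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: single ties.} Let $N_0\subset[0,1]$ consist of $0$, $1$, the points $\phi_w(p_1)$, and the points $p$ that are fixed by some $\phi_w$ but where $\phi_w'(p)$ does not exist or differs from $1$. A Lipschitz map has derivative $1$ at almost every one of its fixed points, so $N_0$ is Lebesgue null.

Fix $u,z,v$ and $\xi$, and write $E=E(u,z,v)$. Let $h_\theta(p)$ be $H(u,p,z)$ for the cost $c_\xi+\theta v$. For $p\in E$, Lemma~\ref{lem:iso} shows that $\theta\mapsto h_\theta(p)$ has a unique zero $\theta^*(p)$, and that $\theta^*$ is bounded on $E$. By~\eqref{eq:iso} and~\eqref{eq:Qlip}, for $p,p'\in E$,
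\begin{equation}\label{eq:theta}
|\theta^*(p)-\theta^*(p')|\le\tfrac2{1-\beta}|h_{\theta^*(p)}(p')|\le C|p-p'| .
\end{equation}
Extend $\theta^*$ to a Lipschitz function on $[0,1]$. Let $N$ be the set of $p\in E$ that lie in $N_0$, or are not density points of $E$, or at which $\theta^*$ does not have a nonzero derivative. The derivative of $\theta^*$ vanishes almost everywhere on $N$. The image $\theta^*(N)$ has measure at most $\int_N|(\theta^*)'|$ by the area formula, so it is null.

Take $\theta\notin\theta^*(N)$, and let $p\in E$ satisfy $h_\theta(p)=0$. Then $\theta=\theta^*(p)$, so $p\notin N$. The first inequality in~\eqref{eq:theta} gives $|h_\theta(p')|\ge\kappa_0|p'-p|$ for some $\kappa_0>0$ and all $p'\in E$ near $p$. Every $p'$ near $p$ is within $o(|p'-p|)$ of $E$, and $h_\theta$ is Lipschitz. Hence $\liminf_{p'\to p}|h_\theta(p')|/|p'-p|>0$.

Now consider the set of $\xi$ for which $H(u,\cdot,z)$ has a zero in $E$ that lies in $N_0$ or at which this lower limit vanishes. It is the projection of a Borel set, and so is $\mu$-measurable. We have shown that it meets every line in the direction of $v$ in a null set. It is therefore $\mu$-null. The union over $(u,z,v)$ proves (c) and the inequality in (a). The set of ties is compact and its points are isolated, so it is finite. Since the ties avoid $N_0$, we also have $\phi_w'(p)=1$ whenever $s=(p,z)$ is a tie with $ws=s$.

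\emph{Step 2: pairs of ties.} Fix a word $w$, options $u^1,u^2$ and a pair $(v_1,v_2)$. Let $F$ be the set of states $s$ such that $w$ applies to $s$, $ws\ne s$, and $(v_1,v_2)$ is a probe for $(u^1,s)$ and $(u^2,ws)$. For $\delta<1$, choose a $\delta$-net of $F$ consisting of $O(1/\delta)$ points of $F$. If $H(u^1,s)=H(u^2,ws)=0$ for some $s\in F$, then both quantities are $O(\delta)$ at a point of the net, uniformly in $\xi$. By~\eqref{eq:small} with $q=2$, this has measure $O(\delta^2/\delta)$. Let $\delta\to0$ and take the countable union. This proves (b).
\end{proof}

The next lemma is the margin condition. Its proof shows that, within each of countably many classes of costs, the optimal decisions along a path can be encoded at an arbitrarily small rate per step.

\begin{lemma}\label{lem:margin}
For $\mu$-almost every $\xi$ and every $\eta\in(0,1)$, there is $C=C(\xi,\eta)$ such that, for all $t\ge1$ and $\delta>0$,
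\begin{align}
\Pp^{\tilde g}(\Delta(s_t)\le\delta)&\le Ce^{\eta t}\delta^{1-\eta},\label{eq:m1}\\
\Pp^{\tilde g}(\Delta(s_t)\le\delta)&=0\qquad\text{if }\ C\delta\,(be^\eta)^t<1.\label{eq:m2}
\end{align}
\end{lemma}

\begin{proof}
It suffices to treat a fixed rational $\eta$. Choose an integer $k$ with $|\U|^{1/k}\le e^{\eta/2}$.

\emph{Step 1: a finite description of the cost.} Let $\xi$ satisfy Lemma~\ref{lem:ties}. Surround the ties by disjoint, relatively open intervals in $\Ss$ with rational endpoints, one for each tie. Let $O$ be their union. If the intervals are small enough, then
\begin{equation}\label{eq:repeat}
s\in O,\quad ws\in O,\quad 1\le|w|\le k\quad\Longrightarrow\quad\tilde g(ws)=\tilde g(s).
\end{equation}
To see this, consider the finitely many pairs of a tie $\bar s$ and a word of length at most $k$ that applies to it. If $w\bar s$ is not a tie, then $w$ maps the interval of $\bar s$ outside $O$, by continuity. Otherwise $w\bar s=\bar s$, and $\phi_w$ has derivative $1$ there. Then $w$ maps each $s\ne\bar s$ of this interval strictly to the same side of $\bar s$, and not into another interval. On each side of $\bar s$ within its interval there is no tie, so the minimizer is unique and constant. This proves~\eqref{eq:repeat}.

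Associate with $\xi$ the following data:
\begin{enumerate}
\item[(i)] the set $O$, and the constant value of $\tilde g$ on each of the finitely many components of $\Ss\setminus O$;
\item[(ii)] a rational $\kappa>0$ such that, whenever $\Delta(p,z)<\kappa$, there is a tie $(p',z)$ with $|p'-p|\le\Delta(p,z)/\kappa$;
\item[(iii)] a finite list of triples $(u,z,v)$ such that each tie $(p',z)$ satisfies $H(u,p',z)=0$ and $p'\in E(u,z,v)$ for some listed triple.
\end{enumerate}
The number $\kappa$ exists by Lemma~\ref{lem:ties}(a) and compactness. There are countably many possible data. It is thus enough to prove the lemma for almost every $\xi$ in the class $\Omega'$ of those that admit given data.

\emph{Step 2: a fixed state.} For each $s=(p,z)$ and $\delta>0$ there is a Borel set $\mathcal B(s,\delta)\subset\Omega$ with
\begin{equation}\label{eq:B}
\{\xi\in\Omega':\Delta(s)\le\delta\}\subset\mathcal B(s,\delta),\qquad\mu(\mathcal B(s,\delta))\le C\delta,
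\end{equation}
where $C$ does not depend on $s$. For $\delta\ge\kappa$, take $\Omega$ itself. Otherwise, for each listed triple $(u,z,v)$, choose a point $p''\in E(u,z,v)$ within $\delta/\kappa$ of $p$, if there is one. These choices do not depend on $\xi$. If $\xi\in\Omega'$ and $\Delta(s)\le\delta$, then (ii), (iii) and~\eqref{eq:Qlip} give $|H(u,p'',z)|\le C\delta$ for one of the choices. Now apply~\eqref{eq:small} with $q=1$.

\emph{Step 3: a small family of strategies.} Call a visit of $s_j$ to $O$ \emph{fresh} if there was no visit during the preceding $k$ steps. At most $\lceil t/k\rceil$ visits up to time $t$ are fresh. For a string $\mathbf u\in\U^{\lceil t/k\rceil}$, define a blind strategy up to time $t$ as follows. Outside $O$ it uses the option given by (i). At the $i$th fresh visit it uses $\mathbf u_i$. At any other visit it repeats the option of the previous visit. The resulting family $\mathcal G_t$ depends only on the data, and $|\mathcal G_t|\le|\U|e^{\eta t/2}$.

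Let $\xi\in\Omega'$, and let $z_{1:t}$ have positive probability under $\tilde g$. By~\eqref{eq:repeat}, some $g\in\mathcal G_t$ takes the same options as $\tilde g$ along this path. It gives the path the same probability and reaches the same state $s_t$. Therefore
\[
\Pp^{\tilde g}(\Delta(s_t)\le\delta)\le X_{t,\delta}(\xi):=\sum_{g\in\mathcal G_t}\E^g\big[\ind(\xi\in\mathcal B(s_t,\delta))\big].
\]
The law of $s_t$ under $g\in\mathcal G_t$ does not depend on $\xi$. Hence~\eqref{eq:B} gives $\int X_{t,\delta}\,d\mu\le Ce^{\eta t/2}\delta$. The series $\sum_{t\ge1,\,j\ge0}e^{-\eta t}2^{j(1-\eta)}X_{t,2^{-j}}$ thus has a finite integral, and is finite almost everywhere. Rounding $\delta\le1$ up to a power of two proves~\eqref{eq:m1}, which is trivial for $\delta>1$.

Finally, the strategies in $\mathcal G_t$ can reach at most $Ab^t|\mathcal G_t|$ states at time $t$. The union of the sets $\mathcal B(s,(be^\eta)^{-t})$ over these states has measure at most $Ce^{-\eta t/2}$. By the Borel--Cantelli lemma, for almost every $\xi\in\Omega'$ and all large $t$, every state that $\tilde g$ can reach at time $t$ has gap greater than $(be^\eta)^{-t}$. The remaining times involve finitely many states, whose gaps are positive by Lemma~\ref{lem:ties}(c). This proves~\eqref{eq:m2}.
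\end{proof}

We can now prove the main result. It requires no relation between $\beta$ and $L$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:ind} and~\ref{as:lip} hold, let $L$ and $b$ satisfy~\eqref{eq:growth}, and put
\[
\alpha=\frac12\min\left\{\frac{\log(1/\beta)}{\log L},\ \frac{\log(b^2/\beta)}{\log(bL)}\right\}.
\]
For $\mu$-almost every cost $c_\xi$ and every $a<\alpha$, there is $C=C(\xi,a)$ such that
\[
0\le J_n(\tilde g)-J_n^*\le Cn^{-a}\qquad\text{for all }n.
\]
\end{theorem}

\begin{proof}
If $\beta L\ge1$, then $\alpha=\gamma/2$ and the claim follows from Theorem~\ref{thm:all}. Let $\beta L<1$, and let $\xi$ satisfy Lemma~\ref{lem:margin}. Choose $x>0$ with $2a<x<2\alpha$. The inequality $x<2\alpha$ is equivalent to $\beta L^xb^{(x-2)_+}<1$. We can therefore choose $\eta\in(0,1)$ such that
\[
\beta L^x\Lambda<1,\qquad\text{where }\Lambda=e^\eta(be^\eta)^y,\quad y=(x-2+\eta)_+ .
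\]
We claim that, for all $t$ and $\delta$,
\begin{equation}\label{eq:interp}
\min\{1,\delta\}\,\Pp^{\tilde g}(\Delta(s_t)\le\delta)\le C\Lambda^t\delta^x .
\end{equation}
This is clear for $\delta\ge1$. For $\delta<1$, the left side is at most $Ce^{\eta t}\delta^{2-\eta}$ by~\eqref{eq:m1}. By~\eqref{eq:m2} it vanishes unless $C\delta(be^\eta)^t\ge1$, so the bound may be multiplied by $(C\delta(be^\eta)^t)^y$. Since $2-\eta+y\ge x$, inequality~\eqref{eq:interp} follows.

Let $T=\lceil(\log n)^2\rceil$. Because $D_t\le2$, the terms with $t>T$ in Lemma~\ref{lem:regret} sum to $O(\beta^T)$. By~\eqref{eq:noise}, outside an event of probability $2Te^{-2(\log n)^2}$, we have $|\zeta_j|\le(\log n)/\sqrt n$ for all $j\le T$. Both of these error terms decay faster than any power of $n$. Outside that event, \eqref{eq:tele} gives
\[
C_0D_t\le\delta_t:=CL^t(\log n)^3/\sqrt n\qquad(t\le T).
\]
Lemma~\ref{lem:regret} and~\eqref{eq:interp} now yield
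\[
R_n(\tilde g)\le C\sum_{t\le T}\beta^t\Lambda^t\delta_t^x+Cn^{-a}
\le C\,\frac{(\log n)^{3x}}{n^{x/2}}\sum_{t\ge1}(\beta L^x\Lambda)^t+Cn^{-a}\le Cn^{-a}.\qedhere
\]
\end{proof}

\begin{remark}
The exponent satisfies $\alpha>1/2$ exactly when $\beta L<1$, and $\alpha>1$ exactly when $\beta L^2<1$. If $L=b=1$, the regret decays faster than every power of $n$. If $\beta L\ge1$, the upper bound holds for every cost, and the next theorem shows that discarding a null set of costs does not improve its exponent.
\end{remark}

\begin{theorem}\label{thm:lower}
Let $\beta\in(0,1)$, let $L,b\ge1$ with $Lb>1$, and let $a>\alpha$. There are a network satisfying Assumptions~\ref{as:ind} and~\ref{as:lip} and~\eqref{eq:growth} for some $A$, and a nonempty $\|\cdot\|_{\Lip}$-open set of costs, such that for each of these costs
\[
\inf_{g\text{ blind}}R_n(g)\ge n^{-a}\qquad\text{for all sufficiently large }n.
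\]
\end{theorem}

\begin{proof}
\emph{Step 1: the network.} Let $k\ge2$ be an integer. Put $B=1$ if $\gamma\le2$. Otherwise let $B$ be the largest power of two not exceeding $b^k$. Put $M=1$ if $L=1$. Otherwise let $M$ be the largest odd integer not exceeding $BL^k$. As $k\to\infty$,
\[
a_k:=\frac{\log(B^2/\beta^k)}{2\log\max(M,B)}\longrightarrow\alpha .
\]
Fix $k$ so large that $a_k<a$, that $B\ge2$ if $L=1$, and that $M\ge3$ and $M>B$ if $L>1$.

The state $z$ consists of a phase in $\{1,\dots,k\}$ and a digit $j\in\{0,\dots,B-1\}$. The phase starts at $1$ and advances cyclically. A new independent uniform digit is drawn whenever the phase is $1$. Let $\phi$ be
\[
T_M(p)=\operatorname{dist}(Mp,2\mathbb Z)\ \text{ in phase 1},\qquad (p+j)/B\ \text{ in phase 2},
\]
and the identity in the other phases. Take $f^0=\phi$, $f^1=1-\phi$ and $p_1=1/2$. Over any $k$ consecutive steps, the Lipschitz constants multiply to $M/B\le L^k$ and the number of branches is $B\le b^k$. So~\eqref{eq:growth} holds.

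Let $\U=\{0,1\}$. The options do not affect the dynamics. Consider all costs at $\|\cdot\|_{\Lip}$-distance less than $1/10$ from
\begin{equation}\label{eq:c0}
c^0(u,m,z)=1+m+u\,(m-1/2).
\end{equation}
They are positive and increasing in $m$. For such a cost, let $d(m)=c(1,m,z)-c(0,m,z)$ at the state $z$ with phase $2$ and digit $0$. The function $d$ increases with slope at least $1/2$ and has a zero $\theta\in[0.3,0.7]$.

\emph{Step 2: a path that ends near $\theta$.} Let $G_N=\{(2i+1)/(2N):0\le i<N\}$. If $N$ is a power of two, multiplication by $M$ permutes the odd residues modulo $4N$, so $T_M$ permutes $G_N$. The $B$ maps of phase $2$ together send $G_N$ onto $G_{NB}$. Hence $p_{ki+1}$ and $p_{ki+2}$ range over $G_{B^i}$ as the first $i$ digits vary. Let $t=kI+2$, where the integer $I$ is chosen below. There is a path $z_{1:t}$ of probability $B^{-I-1}$ whose last digit is $0$ and for which $|p_t-\theta|\le B^{-I}/2$. Condition on this path, and put $\omega=B^{-I}/4$. We will choose $I$ with $\max(M,B)^I$ of order $\sqrt n$ so that, for large $n$,
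\begin{equation}\label{eq:two}
\Pp(m_t\ge\theta+\omega/2)\ge\kappa_1,\qquad\Pp(m_t\le\theta-\omega/2)\ge\kappa_1,
\end{equation}
with $\kappa_1>0$ independent of $n$.

This suffices. Optimal feedback takes the cheaper option at every step, whereas a blind strategy takes a fixed option at time $t$ on this path. Thus
\[
R_n(g)\ge\beta^{t-1}B^{-I-1}\kappa_1\omega/4\ge C^{-1}(\beta^kB^{-2})^I\ge C^{-1}n^{-a_k}.
\]

\emph{Step 3: proof of~\eqref{eq:two} for $L>1$.} The image under $T_M$ of an interval of radius $r$ about $p$, contained in $[0,1]$, includes all points of $[0,1]$ within $Mr$ of $T_M(p)$. Let $r_i=\frac12M^{i-I}B^{-i}$. For $i<I$ we have $Mr_i\le\frac12B^{-i}$, so the interval of radius $Mr_i$ about a point of $G_{B^i}$ lies in $[0,1]$. By induction on $i\le I$, the image of $[\frac12-r_0,\frac12+r_0]$ under $\phi_{1,ki+1}$ contains the interval of radius $r_i$ about $p_{ki+1}$. Since $Mr_I\ge\frac32B^{-I}$, there are points $y^\pm$ with
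\[
|y^\pm-1/2|\le r_0,\qquad\phi_{1,t}(y^\pm)=\theta\pm\omega .
\]
As $M>B$, a geometric sum gives $\sum_{j\le t}\Lip(\phi_{j,t})\le C_1(M/B)^I$, with $C_1$ independent of $I$. Let $I$ be the largest integer with $M^I\le\sqrt n/(16C_1)$. Then $r_0=O(n^{-1/2})$. By the Berry--Esseen theorem, the probability of each event $\{|m_1-y^\pm|\le n^{-1/2}\}$ is bounded away from zero for large $n$. Given such an event, \eqref{eq:tele} with $y^\pm$ in place of $p_1$ gives
\[
\E|m_t-(\theta\pm\omega)|\le C_1(M/B)^I/\sqrt n\le\omega/4 .
\]
Markov's inequality proves~\eqref{eq:two}.

\emph{Step 4: proof of~\eqref{eq:two} for $L=1$.} Let $I$ be the least integer with $B^I\ge\sqrt n$. Phase $1$ is now the identity, so $|p_{t-1}-\theta|\le n^{-1/2}$. Since $M=1<B$, the sum $\sum_{j<t}\Lip(\phi_{j,t-1})$ is bounded. By~\eqref{eq:tele}, $|m_{t-1}-\theta|\le C/\sqrt n$ with probability at least $1/2$. Given $m_{t-1}$, the variable $nm_t$ is binomial with parameters $n$ and $m_{t-1}$. Because $\omega\le n^{-1/2}$, the Berry--Esseen theorem gives~\eqref{eq:two}.
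\end{proof}

If $\sum_j\|e_j\|_{\Lip}<1/10$, this open set contains the whole family~\eqref{eq:pert} based at $c^0$. Theorems~\ref{thm:main} and~\ref{thm:lower} therefore solve Problem~\ref{p2}. Combining Theorems~\ref{thm:all} and~\ref{thm:main} also gives a rate for the optimal values, although $V$ need not be differentiable.

\begin{corollary}\label{cor}
Let Assumption~\ref{as:ind} hold, let $f^0,f^1,c$ have Lipschitz derivatives in $m$, and let $\beta L^2<1$. For the polynomial family and $\mu$-almost every $\xi$,
\[
|J_n(\tilde g)-J_\infty^*|=O(1/n),\qquad J_n(\tilde g)-J_n^*=o(1/n),\qquad |J_n^*-J_\infty^*|=O(1/n).
\]
\end{corollary}

\section{Examples}\label{sec:ex}

\textbf{Example 1 (the stability condition).} Theorem 3 of~\cite{AA} asserts $|J_n(\tilde g)-J_\infty^*|=O(n^{-1/2})$ when $\beta\max(k^0,k^1)<1$. Its proof uses $\max(k^0,k^1)$ as a Lipschitz constant of $\phi$, which omits the term $1-f^0-f^1$ in the derivative of $\phi$. The assertion fails under that condition.

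Take one option, one state $z$, $f^0(m)=(m-1/2)_+$, $f^1=0$, $c(m)=m$ and $p_1=1/2$. The condition holds for every $\beta$, and $p_t=1/2$ for all $t$. With $Y_t=(m_t-1/2)_+$,
\[
\E Y_{t+1}=\tfrac32\,\E Y_t-\E Y_t^2,\qquad \E m_t-\tfrac12=\E Y_t-\E Y_1\ge0 .
\]
For fixed $t$ we have $\E Y_t^2=O(1/n)$ by~\eqref{eq:tele}. The central limit theorem gives $\sqrt n\,\E Y_1\to(8\pi)^{-1/2}$. By Fatou's lemma,
\[
\liminf_{n\to\infty}\sqrt n\,\big(J_n(\tilde g)-J_\infty^*\big)\ge\frac1{\sqrt{8\pi}}\sum_{t\ge1}\beta^{t-1}\big((3/2)^{t-1}-1\big),
\]
which is infinite for $\beta\ge2/3$. Here $L=3/2$, so the condition $\beta L<1$ of Theorem~\ref{thm:all} identifies the threshold exactly.

For $\beta<2/3$, the difference has exact order $n^{-1/2}$. It is linear in $c$, so by Theorem~\ref{thm:all} this persists under small Lipschitz perturbations of the cost. Thus, for Lipschitz dynamics, the distance to $J_\infty^*$ can be of order $n^{-1/2}$ on an open set of costs even when there is no decision to make. This is why Theorem~\ref{thm:main} compares with $J_n^*$.

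\medskip
\textbf{Example 2 (exceptional costs).} Take one state $z$, $f^0=f^1=0$, $p_1=1/2$ and the cost~\eqref{eq:c0}. Then $L=b=1$ and $\alpha=\infty$. However, the initial state is a tie, and every blind strategy has regret $\E(m_1-1/2)_+/(1-\beta)$, which is of order $n^{-1/2}$. Hence ``almost every'' cannot be replaced by ``every'' in Theorem~\ref{thm:main}.

\medskip
\textbf{Example 3 (a social network).} A source of rumors is either quiet or active, so that $b=2$. An informed user is misled with probability $\lambda(u,z)m$, and a misinformed user is corrected with probability $r(u,z)$, where $\lambda,r\in[0,1]$. The derivative of $\phi$ is $1-r+\lambda(1-2p)$, so one may take $L=1+\max_{u,z}(\lambda-r)_+$. Suppose $\beta=0.9$ and $\lambda-r\le0.04$ for all $u$ and $z$, which allows a rumor to grow. Then $\beta L^2<1$ and $\alpha>1.01$. For almost every cost the regret is $O(n^{-1.01})$, and Corollary~\ref{cor} applies to smooth costs.

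The bounds weaken when rumors grow quickly. The numerical example of~\cite{AA} has $\beta=0.9$ and $L=2$, for which the exponent guaranteed here is only about $0.076$.

\section{Conclusions}\label{sec:conc}

For two-state users, finitely many options and Lipschitz dynamics, the infinite-population strategy was shown to have regret $O(n^{-a})$ for almost every Lipschitz cost and all $a<\alpha$. The exponent $\alpha$ depends on the discount factor, the expansion rate and the branching rate. No blind strategy guarantees a larger exponent over the networks with these parameters. When $\beta L<1$, regret of order $n^{-1/2}$ occurs only for a null set of costs.

The constants depend on the cost, and no uniform estimate of them is given. The proof also relies on the mean field being one-dimensional, so that there are finitely many ties. Users with more than two states, and exponents that depend only on the expansion along optimal trajectories, are natural subjects for further work.

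\end{document}
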